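# Root-T Inference for Matrix-Variate Diffusion Index Models with Small Panels and Weak Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the coefficients of a bilinear forecasting regression on factors extracted from a $p\times q$ matrix time series of length $T$. Least squares has a bias of order $\lambda^{-2}$, where $\lambda^2$ is the factor strength. We border the estimated factor matrix with a few extra rows and columns and use them to recover the noise moments that cause the bias. The corrected estimator attains the minimax rate $T^{-1/2}+\eta/\lambda^2$, where $\eta$ is the distance of the noise covariance from a nondegenerate sum of $L$ unknown Kronecker products. When $\eta=0$, it has the same normal limit as least squares with observed factors. For pervasive factors this requires no relation among $p$, $q$ and $T$. For weak factors, strength $\lambda^2\gg 1+(p+q)/T$ suffices.

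**Keywords:** Diffusion index; Matrix time series; Bias correction; Weak factors; Kronecker covariance

## 1 Introduction

Regression on estimated factors is a standard way to forecast with many predictors (Stock and Watson, 2002). Because the regressors are estimated, inference requires a panel that is large relative to the sample. With $N$ series of length $T$, Bai and Ng (2006) need $\sqrt T/N\to0$. For weaker factors, with signal eigenvalues of order $\lambda^2\ll N$, Bai and Ng (2023) need $\sqrt T/\lambda^2\to0$. Analytical and resampling corrections extend the theory to bounded values of this ratio (Gonçalves and Perron, 2014, 2020; Jiang, Uematsu and Yamagata, 2025).

Factor models for matrix-valued series were developed by Wang, Liu and Chen (2019) and Chen and Fan (2023), among others. Ma, Zhao, Zhang and Gao (2025) joined such a model to a bilinear regression,
$$
X_t=RF_tC'+E_t,\qquad y_{t+h}=\alpha'F_t\beta+\varepsilon_{t+h}. \tag{1}
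$$
Their Theorem 1 states that, with pervasive factors, least squares is root-$T$ consistent and asymptotically normal whenever $p,q,T\to\infty$. The closest later work is Hou, Gao and Tsay (2026), who allow loadings supported on few rows and columns and derive limit distributions after screening. Chen, Han and Yu (2025) study a related tensor model.

Both Ma et al. and Hou et al. use uncorrected least squares. We show that it has a bias of exact order $\lambda^{-2}$ even when the loadings are known. We also show that the theorem of Ma et al. fails for independent Gaussian data unless $\sqrt T/\min(p,q)\to0$.

In this paper we construct an estimator for which $\sqrt T/\lambda^2$ may diverge. It contributes three results.

1. If the noise covariance is a Kronecker product, or a short nondegenerate sum of them, the estimator has the limit distribution asserted by Ma et al., with no relation among $p$, $q$ and $T$. The Kronecker factors are unknown and may be dense. For a single product, root-$T$ normality persists when $p$ and $q$ are fixed, provided the factor strength exceeds a constant.
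2. For general noise, the error is of order $T^{-1/2}+\eta/\lambda^2$, where $\eta$ measures the departure from this structure. The estimator does not use $\eta$, and no estimator has a better rate.
3. The results extend to factors of unequal strengths with $\lambda^2\gg1+(p+q)/T$. For example, when $p=q=T$ and $\eta=0$, any $\lambda\to\infty$ suffices, whereas least squares needs $\lambda^2\gg\sqrt T$.

The construction borrows several ideas. Subtracting noise moments from a least squares criterion is classical (Fuller, 1987). Predetermined projections are due to Fan and Liao (2022) and were used for matrices by Chen, Fan and Zhu (2024). A sum of Kronecker products becomes a low-rank matrix after rearrangement (Van Loan and Pitsianis, 1993; Tsiligkaridis and Hero, 2013), and a missing block of such a matrix can be recovered from its border (Goreinov, Tyrtyshnikov and Zamarashkin, 1997; Cai, Cai and Zhang, 2016). Greenewald, Tsiligkaridis and Hero (2013) treat the diagonal of a Kronecker covariance as missing in this sense. He, Hou, Liu and Wang (2024) use sparse separable noise in matrix factor models. In our problem the location of the missing block is unknown and its natural estimate is biased. The main technical step is an iteration that removes this bias to all orders.

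Section 2 describes the estimator and Section 3 gives its properties. Section 4 treats weak factors, and Section 5 concludes. All proofs are in the Appendix.

### 1.1 Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. For a matrix $Z$, $\sigma_j(Z)$ is its $j$th largest singular value, $Z^+$ its pseudoinverse, $[Z]_L$ its singular value decomposition truncated at rank $L$, and $Z^{(2)}=Z\otimes Z$. The symbol $\mathbb E_n$ denotes the average over the $n$ consecutive periods used for estimation, and "w.p.a.1" means with probability approaching one.

The integers $k,r,d,s,L,h$ below are fixed. Dimensions, parameters and distributions may depend on $T$. The relation $a\lesssim b$ means $a\le cb$, where $c$ depends only on these integers and the constants in the assumptions. We write $\xi_n\rightsquigarrow\mathcal N(0,\Gamma_n)$ if $\xi_n\Rightarrow\mathcal N(0,\Gamma)$ along every subsequence on which $\Gamma_n\to\Gamma$.

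## 2 Model and Methodology

We add $d\ge0$ observed regressors $z_t$ to (1):
$$
X_t=RF_tC'+E_t,\qquad y_{t+h}=\alpha'F_t\beta+\gamma'z_t+\varepsilon_{t+h},\qquad t=1,\dots,T. \tag{2}
$$
Here $R\in\mathbb R^{p\times k}$ and $C\in\mathbb R^{q\times r}$ have full column rank. Put
$$
f_t=\operatorname{vec}F_t,\qquad x_t=\binom{f_t}{z_t},\qquad \theta=\binom{\beta\otimes\alpha}{\gamma},\qquad \lambda=\sigma_k(R)\,\sigma_r(C).
$$
Pervasive factors have $\lambda^2=pq$. Unlike $\alpha$ and $\beta$, the coefficient $\gamma$ does not depend on how the factors are rotated.

### 2.1 Estimation of the Bordered Factor Matrix

Let $P_1\in\mathbb R^{p\times k}$ and $Q_1\in\mathbb R^{q\times r}$ be weight matrices with orthonormal columns, and set $\widehat F_t=P_1'X_tQ_1$. One choice is $\alpha$-PCA (Chen and Fan, 2023). For a fixed tuning constant $\varpi\ge-1$, it takes $P_1=\widehat R/\sqrt p$ to be the $k$ leading eigenvectors of
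$$
\widehat M_R=(pq)^{-1}\big(\mathbb E_nX_tX_t'+\varpi\bar X\bar X'\big),\qquad \bar X=\mathbb E_nX_t,
$$
and obtains $Q_1=\widehat C/\sqrt q$ from the transposed data. For any weights, define
$$
K_R=P_1'R,\qquad K_C=Q_1'C,\qquad \mu=\sigma_k(K_R)\,\sigma_r(K_C).
$$
Then $\widehat F_t=K_RF_tK_C'+P_1'E_tQ_1$, and $\mu\le\lambda$ is the strength that the weights retain.

Fix a border width $s\ge1$, with $p\ge k+s$ and $q\ge r+s$. Extend $P_1$ to a matrix $P=(P_1,P_2)$ with $k+s$ orthonormal columns whose span contains the first $s$ coordinate vectors. Extend $Q_1$ to $Q$ in the same way. The bordered factor matrix is
$$
Y_t=P'X_tQ=G_RF_tG_C'+N_t,\qquad G_R=P'R,\quad G_C=Q'C,\quad N_t=P'E_tQ.
$$
Its upper left block is $\widehat F_t$.

### 2.2 Estimation of the Noise Moments

We observe $M=\mathbb E_n(Y_t\otimes Y_t)$ and need $W=\mathbb E_n(N_t\otimes N_t)$. If the covariance of $\operatorname{vec}E_t$ is a sum of $L$ Kronecker products, then
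$$
\Omega=P^{(2)\prime}\,\mathbb E(E_t\otimes E_t)\,Q^{(2)}
$$
has rank at most $L$. Let $A_*$ and $B_*$ be the orthogonal projectors onto $\ker G_R'$ and $\ker G_C'$. The matrices $A_*Y_t$ and $Y_tB_*$ contain only noise. This suggests recovering $W$ through
$$
\Phi(M;A,B)=MB^{(2)}\,\big[A^{(2)}MB^{(2)}\big]_L^+\,A^{(2)}M .
$$
The projectors are unknown, so we estimate them together with $W$. Let $\mathcal T(M)$ be the symmetric part of the square matrix whose vectorization is $M\operatorname{vec}(I)$. Thus $\mathcal T$ is linear and $\mathcal T(Y\otimes Y)=YY'$.

**Algorithm 1.** Start from $W_0=0$, and for $j=0,1,\dots$ repeat the following steps.

*Step 1.* Let $A_j$ project onto eigenvectors for the $s$ smallest eigenvalues of $\mathcal T(M-W_j)$. Define $B_j$ likewise from $\mathcal T(M'-W_j')$.

*Step 2.* Set $W_{j+1}=\Phi(M;A_j,B_j)$.

The output is $\widehat W=W_{\lceil\log_2n\rceil}$.

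There is one exception. If the weights come from $\alpha$-PCA on the estimation sample and $\max(p,q)>T$, no correction is needed and we set $\widehat W=0$.

### 2.3 Estimation of Loading Vectors

For $a\in\mathbb R^k$ and $b\in\mathbb R^r$, let $\bar a$ and $\bar b$ be these vectors with $s$ zeros appended. The *bordered least squares estimator* $(\widehat\alpha,\widehat\beta,\widehat\gamma)$ is a global minimizer of
$$
\mathbb E_n\big(y_{t+h}-a'\widehat F_tb-g'z_t\big)^2-(\bar a\otimes\bar a)'\,\widehat W\,(\bar b\otimes\bar b). \tag{3}
$$
As usual, $\widehat\alpha$ and $\widehat\beta$ estimate rotated coefficients. We state the results after undoing the rotation, in terms of
$$
\widehat\theta=\binom{K_C'\widehat\beta\otimes K_R'\widehat\alpha}{\widehat\gamma}.
$$
Setting $\widehat W=0$ in (3) gives the uncorrected estimator $\widehat\theta_{LS}$.

## 3 Theoretical Properties

Let $\kappa\ge1$ and $\tau>2$ be constants.

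**Assumption 1 (Mixing and moments).** The process $(x_t,E_t,\varepsilon_{t+h})$ is strictly stationary. Its strong mixing coefficients are bounded by a fixed nonincreasing sequence $\mathfrak a(j)$ with $\sum_j\mathfrak a(j)^{1-2/\tau}<\infty$. For all unit vectors $u,v$, the variables $\|x_t\|$, $\varepsilon_{t+h}$ and $u'E_tv$ have $L^{2\tau}$ norm at most $\kappa$. Moreover, $\mathbb Ex_t\varepsilon_{t+h}=0$, $\mathbb EE_t=0$, and $E_t$ is uncorrelated with $x_t$ and $\varepsilon_{t+h}$.

**Assumption 2 (Regression).** The eigenvalues of $\Sigma=\mathbb Ex_tx_t'$ and $\operatorname{Var}(f_t)$ are at least $1/\kappa$, and $1/\kappa\le\|\beta\otimes\alpha\|\le\kappa$.

**Assumption 3 (Weights).** One of the following holds.

(a) *Same sample.* Here $n=T$ and $p,q,T\to\infty$. The loadings satisfy $R'R=pI_k$ and $C'C=qI_r$, and their rows have norm at most $\kappa$. The weights come from $\alpha$-PCA.

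(b) *External weights.* Here $n\to\infty$. The joint law of $(P,Q)$ and the variables $(x_t,E_t,\varepsilon_{t+h})$ in the estimation sample is within $o(1)$, in total variation, of the product of the two marginal laws.

**Assumption 4 (Border).** W.p.a.1, $\sigma_L\big(A_*^{(2)}\Omega B_*^{(2)}\big)\ge1/\kappa$.

Assumption 3(a) is the setting of Ma et al. (2025). Relative to that paper, we add stationarity, the usual rank and exogeneity conditions, and moment bounds in all directions $u,v$. We drop its distinct-eigenvalue and cross-sectional summability conditions.

Assumption 4 is easy to verify. Let $R^\circ$ and $C^\circ$ be the first $s$ rows of $R$ and $C$, and let $E_t^\circ$ be the leading $s\times s$ block of $E_t$.

**Lemma 1.** *Under Assumption 1, either condition below implies Assumption 4, with $\kappa$ replaced by $2\kappa$.*

*(a) $L=1$ and $\mathbb E(u'E_tv)^2\ge1/\kappa$ for all unit $u,v$.*

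*(b) $\sigma_L\{\mathbb E(E_t^\circ\otimes E_t^\circ)\}\ge1/\kappa$ and $\|R^\circ K_R^{-1}\|+\|C^\circ K_C^{-1}\|\to_p0$.*

Thus one extra row and one extra column suffice for a separable covariance $V\otimes U$. The convergence in (b) is automatic under Assumption 3(a). With $L=s=2$, part (b) covers $V\otimes U+I$ and $V\otimes I+I\otimes U$ whenever the leading $2\times2$ blocks of $U$ and $V$ stay away from multiples of the identity.

We do not assume that the Kronecker structure is exact. Its error is
$$
\eta=\inf_{U_l,V_l}\ \sup_{u,\tilde u,v,\tilde v}\Big|\mathbb E\big(u'E_tv\cdot\tilde u'E_t\tilde v\big)-\sum_{l=1}^L(u'U_l\tilde u)(v'V_l\tilde v)\Big|,
$$
where the supremum is over unit vectors. Always $\eta\le\kappa^2$. Also, $\eta$ is at most the spectral distance from $\operatorname{Var}(\operatorname{vec}E_t)$ to the sums of $L$ Kronecker products.

Let $\Psi$ be the long-run covariance of $x_t\varepsilon_{t+h}$, and define
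$$
J=\begin{pmatrix}\beta\otimes I_k& I_r\otimes\alpha&0\\0&0&I_d\end{pmatrix},\qquad \Pi=J(J'\Sigma J)^+J'.
$$
The first two propositions show why a correction is needed.

**Proposition 1.** *Under Assumptions 1–3, if $\mu\to_p\infty$, then*
$$
\widehat\theta_{LS}-\theta=\Pi\,\mathbb E_nx_t\varepsilon_{t+h}+b_n+o_p(n^{-1/2}),\qquad b_n=O_p(\mu^{-2}).
$$
*Suppose also that $\mathbb E(u'E_tv)^2\ge1/\kappa$ for all unit $u,v$, and that $\|R\|\|C\|\lesssim\mu$ w.p.a.1. Then $\|b_n\|\gtrsim\mu^{-2}$ w.p.a.1.*

Ma et al. use the regressor $\widehat F_t/\sqrt{pq}$. Its signal part is exactly $H_R^{*-1}F_tH_C^{*-1\prime}$, where $H_R^*=(\widehat R'R/p)^{-1}$ and $H_C^*=(\widehat C'C/q)^{-1}$. They center their estimators with a different rotation,
$$
H_R=S_R(R'\widehat R/p)V_R^{-1},\qquad S_R=\mathbb E_nF_tF_t'+\varpi\bar F\bar F',\qquad V_R=P_1'\widehat M_RP_1,
$$
and its analogue $H_C$.

**Proposition 2.** *Under Assumptions 1, 2 and 3(a),*
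$$
H_R-H_R^*=O_p(1/p)+o_p(T^{-1/2}),\qquad H_C-H_C^*=O_p(1/q)+o_p(T^{-1/2}).
$$
*Now let $k=r=1$, $d=0$ and $\alpha=\beta=1$. Let $R$ and $C$ be vectors of ones, and let all factors and errors be independent $\mathcal N(0,1)$. The estimators $\check\alpha,\check\beta$ of Ma et al. satisfy*
$$
\frac{\check\beta\check\alpha-H_CH_R}{H_C^*H_R^*}=\mathbb E_nF_t\varepsilon_{t+h}+\{1+o_p(1)\}\Big(\frac1p+\frac1q\Big)+o_p(T^{-1/2}),\qquad |H_C^*H_R^*|\to_p1 .
$$

This example meets their assumptions, so their Theorem 1 needs $\sqrt T/\min(p,q)\to0$. In that range, their centering and ours agree up to $o_p(T^{-1/2})$.

The next proposition is deterministic. Write $\rho=\|\mathbb E_nf_t\operatorname{vec}(N_t)'\|$.

**Proposition 3.** *For each $\bar\kappa\ge1$ there are positive constants $\mu_1,\rho_1,c$, depending only on $k,r,s,L,\bar\kappa$, with the following property. Suppose that $\mu\ge\mu_1$, $\rho\le\rho_1$, and*
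$$
\bar\kappa^{-1}I\preceq\mathbb E_nf_tf_t'\preceq\bar\kappa I,\qquad \|W\|\le\bar\kappa,\qquad \sigma_L\big(A_*^{(2)}WB_*^{(2)}\big)\ge\bar\kappa^{-1}.
$$
*Then the iterates of Algorithm 1 satisfy*
$$
\|W_j-W\|\le c\,\{\sigma_{L+1}(W)+\rho^2+2^{-j}\},\qquad j\ge0.
$$

The bound has no residual term of the form $\mu^{-m}$, which any fixed-order bias expansion would leave. This is what removes the growth conditions in the main result.

**Theorem 1.** *There is a constant $\mu_0$, depending only on $\kappa$ and the fixed integers, with the following property. Suppose that Assumptions 1–4 hold and that $\mu\ge\mu_0$ w.p.a.1. Then (3) has a minimizer w.p.a.1, and every minimizer satisfies the following.*

*(i) $\|\widehat\theta-\theta\|=O_p\big(n^{-1/2}+\eta/\mu^2\big)$.*

*(ii) If $\mu\to_p\infty$, at any rate, then*
$$
\widehat\theta-\theta=\Pi\,\mathbb E_nx_t\varepsilon_{t+h}+O_p(\eta/\mu^2)+o_p(n^{-1/2}).
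$$
*If in addition $\sqrt n\,\eta/\mu^2\to_p0$, in particular if $\eta=0$, then*
$$
\sqrt n\,(\widehat\theta-\theta)\rightsquigarrow\mathcal N(0,\Pi\Psi\Pi). \tag{4}
$$

*(iii) If $\eta=0$ and Assumption 3(b) holds with nonrandom $P,Q$, then*
$$
\sqrt n\,(\widehat\theta-\theta)\rightsquigarrow\mathcal N(0,\Pi\Psi_*\Pi),
$$
*even when $p$, $q$ and $\mu$ stay bounded. Here $\Psi_*$ is the long-run covariance of the score in (A.10).*

*Under Assumption 3(a), $\mu^2/(pq)\to_p1$. Hence, when $\eta=0$, (4) holds for all sequences $p,q,T\to\infty$, without sample splitting.*

**Remark 1.** The matrix $\Pi\Psi\Pi$ is the asymptotic covariance of least squares with observed factors. When $d=0$ and $\Psi=\sigma^2\Sigma$, it equals $\sigma^2\Pi$, which is the matrix $V\Xi V'$ of Ma et al. in unrotated coordinates. Their limit for the two vectors separately follows by the delta method once a scale and a sign are fixed.

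The term involving $\eta$ cannot be removed.

**Theorem 2.** *Let $R$ and $C$ be known, with $\lambda\ge1$, and let $0\le\eta_0\le1$. Let $\Sigma_0$ be a $pq\times pq$ covariance matrix that is a sum of $L$ Kronecker products, with $\|\Sigma_0\|\le1$. There are three Gaussian models (2), independent over time and with $\eta\le\eta_0$, such that every estimator $\widetilde\theta$ satisfies*
$$
\mathbb P\Big\{\|\widetilde\theta-\theta\|\ge\tfrac1{12}\big(T^{-1/2}+\eta_0/\lambda^2\big)\Big\}\ge\tfrac14
$$
*in at least one of them. If $d\ge1$, the same bound holds for estimating $\gamma$ alone. The models satisfy Assumptions 1 and 2 with $\kappa$ depending only on $k,r,d,\tau$. For any fixed $P,Q$, the matrix in Assumption 4 is the same in all three as under $\Sigma_0$.*

**Remark 2.** When $\mu\asymp\lambda$, the rate in Theorem 1(i) is therefore minimax optimal. The statement about $\gamma$ shows that no choice of rotation avoids the lower bound. Taking $\Sigma_0=I$ and $\eta_0=1$ produces covariances that are sums of at most two Kronecker products, so Assumption 4 cannot be dropped when $L\ge2$. The gain is also specific to matrix data: when $q=1$ these covariances are separable, yet the lower bound $\lambda^{-2}$ remains.

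## 4 A Supervised Refinement for Weak Factors

Under Assumption 3(b), Theorem 1 requires no convergence rate for the weights. Any method may be applied to a separate training block, including the screening procedures of Ma et al. (2025) and Hou et al. (2026). We give a method that needs no sparsity. Its first step is a matrix version of a partial least squares direction (cf. Kelly and Pruitt, 2015).

**Algorithm 2.** Let $\mathbb E_m$ denote the average over $t=1,\dots,m$.

*Step 1.* Let $\tilde y_{t+h}$ be the residual from regressing $y_{t+h}$ on $z_t$ in this block, with $\tilde y=y$ if $d=0$. Compute the leading left and right singular vectors $\widehat u,\widehat v$ of $\mathbb E_m\tilde y_{t+h}X_t$.

*Step 2.* Let $P_1$ hold the $k$ leading eigenvectors of $\mathbb E_mX_t\widehat v\widehat v'X_t'$. Let $Q_1$ hold the $r$ leading eigenvectors of $\mathbb E_mX_t'\widehat u\widehat u'X_t$.

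*Step 3.* Discard the next $m_0$ periods, and compute the estimator of Section 2 from the remaining $n=T-m-m_0$.

Put $\bar R=R(R'R)^{-1/2}$, $\bar C=C(C'C)^{-1/2}$ and $\nu^2=\sup_{\|u\|=\|v\|=1}\mathbb E_m(u'E_tv)^2$.

**Proposition 4.** *Let Assumptions 1 and 2 hold and let $m\to\infty$. There is a constant $c_0$ such that, w.p.a.1, $\lambda\ge c_0\nu$ implies*
$$
\mu\ge\tfrac34\lambda,\qquad \|R^\circ K_R^{-1}\|\le2\|\bar R^\circ\|,\qquad \|C^\circ K_C^{-1}\|\le2\|\bar C^\circ\|.
$$
*Always $\nu^2\le\kappa^2+O_p(pq/\sqrt m)$. If every linear combination of the entries of $(E_1,\dots,E_m)$ with a unit coefficient vector has sub-Gaussian norm at most $\kappa$, then $\nu^2\lesssim1+(p+q)/m$ w.p.a.1.*

**Corollary 1.** *Let Assumptions 1 and 2 and the sub-Gaussian condition hold. Suppose that the $\beta$-mixing coefficient of the process at some lag $m_0=o(T)$ tends to zero. Assume either Lemma 1(a), or the singular value condition of Lemma 1(b) together with $\|\bar R^\circ\|+\|\bar C^\circ\|\to0$. Suppose that*
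$$
\frac{\lambda^2}{1+(p+q)/T}\to\infty .
$$
*Choose $m\to\infty$ with $m=o(T)$ and $m\lambda^2/(p+q)\to\infty$, which is then possible. Algorithm 2 gives*
$$
\|\widehat\theta-\theta\|=O_p\big(T^{-1/2}+\eta/\lambda^2\big).
$$
*If $\sqrt T\eta/\lambda^2\to0$, then $\sqrt T(\widehat\theta-\theta)\rightsquigarrow\mathcal N(0,\Pi\Psi\Pi)$.*

Consider the scaling $\lambda^2\asymp p^{\delta_1}q^{\delta_2}$ of Hou et al. (2026), with $p\asymp q\asymp T$ and separable noise. Corollary 1 covers all $\delta_1,\delta_2>0$. By Proposition 1, uncorrected least squares needs $\delta_1+\delta_2>1/2$ even with known loadings.

## 5 Conclusion and Discussion

In a matrix panel, contrasts that remove the factors reveal the noise covariance along rows and along columns. Under Kronecker structure they determine the bias of the forecasting regression. Root-$T$ inference then no longer requires $\lambda^2\gg\sqrt T$, and a departure of size $\eta$ from that structure costs exactly the order $\eta/\lambda^2$.

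We have treated $k$, $r$ and $L$ as known. The results concern coefficients, and we make no claim about point forecasts. A sparse covariance need not have small $\eta$, so corrections based on sparsity remain complementary. We also do not claim that the term $(p+q)/T$ in Corollary 1 is necessary.

## Appendix: Proofs

### A.1 Preliminaries

We use four standard facts.

*Covariance inequality* (Davydov, 1968). A stationary sequence with mixing bound $\mathfrak a$ satisfies $|\operatorname{Cov}(\zeta_0,\zeta_j)|\lesssim\mathfrak a(j)^{1-2/\tau}\|\zeta_0\|_{L^\tau}^2$. Hence the sample mean of a product of two variables from Assumption 1 is within $O(n^{-1/2})$ of its expectation in $L^2$.

*Central limit theorem.* A centered, row-wise stationary array with bounded $L^\tau$ norms and mixing bound $\mathfrak a$ satisfies $\sqrt n\,\mathbb E_n\zeta_t\rightsquigarrow\mathcal N(0,\Gamma_n)$, where $\Gamma_n$ is its long-run covariance. It suffices to consider scalar arrays with a positive limiting variance. For these, Corollary 1 of Rio (1995) gives the result provided
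$$
\int_0^1\mathfrak a^{-1}(w/2)\,\mathfrak q(w)^2\min\{n^{-1/2}\mathfrak a^{-1}(w/2)\,\mathfrak q(w),1\}\,dw\to0,
$$
where $\mathfrak q$ is the upper quantile function of $|\zeta_t|$. Here $\mathfrak q(w)\lesssim w^{-1/\tau}$ and $\int_0^1\mathfrak a^{-1}(w)w^{-2/\tau}dw\lesssim\sum_{j\ge0}\mathfrak a(j)^{1-2/\tau}$, so dominated convergence applies.

*Pseudoinverses* (Wedin, 1973). Matrices of equal rank satisfy $\|Z_1^+-Z_2^+\|\le2\|Z_1^+\|\|Z_2^+\|\|Z_1-Z_2\|$.

*Singular vectors.* Let $Z=Z_0+Z_1$, and let $\mathcal P$ be an orthogonal projector with $\mathcal PZ_0=Z_0$. If $U$ holds the $j$ leading left singular vectors of $Z$ and $\sigma_j(Z_0)>\|Z_1\|$, then
$$
\|(I-\mathcal P)U\|\le\frac{\|Z_1\|}{\sigma_j(Z_0)-\|Z_1\|}. \tag{A.1}
$$
This follows from $U=ZV\operatorname{diag}\{\sigma_i(Z)^{-1}\}$, with $V$ the right singular vectors, and Weyl's inequality.

**Proof of Lemma 1.** For (a), take unit vectors $a\in\ker G_R'$ and $b\in\ker G_C'$. The largest singular value is at least $(a\otimes a)'\Omega(b\otimes b)\ge1/\kappa$.

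For (b), let $I^\circ$ hold the first $s$ columns of $I_p$. The columns of $I^\circ-P_1(R^\circ K_R^{-1})'$ lie in the span of $P$ and are orthogonal to $R$. This matrix equals $I^\circ+o_p(1)$, so the $s$-dimensional space $P\ker G_R'$ has an orthonormal basis $I^\circ+o_p(1)$. The same holds on the column side. The four-linear form $\mathbb E(u'E_tv\cdot\tilde u'E_t\tilde v)$ is bounded by $\kappa^2$ on unit vectors. In these bases, $A_*^{(2)}\Omega B_*^{(2)}$ therefore equals $\mathbb E(E_t^\circ\otimes E_t^\circ)+o_p(1)$. ∎

Write $e_t=\operatorname{vec}N_t$. Put $\ell^2=(1+p/T)(1+q/T)$ under Assumption 3(a), and $\ell=1$ under Assumption 3(b).

**Lemma 2.** *Under Assumptions 1–3, $\|\Omega\|\lesssim1$, $\sigma_{L+1}(\Omega)\lesssim\eta$, and*
$$
\|W-\Omega\|=O_p(\ell^2n^{-1/2}),\qquad \|\mathbb E_ne_t(x_t',\varepsilon_{t+h})\|=O_p(\ell n^{-1/2}).
$$
*Under Assumption 3(a), all singular values of $K_R/\sqrt p$ and $K_C/\sqrt q$ tend to one in probability. In particular, $\mu^2/(pq)\to_p1$ and $\ell/\mu\to_p0$.*

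**Proof.** The entries of $\Omega$ are values of the four-linear form above at columns of $P$ and $Q$. Each term in the definition of $\eta$ contributes a matrix of rank at most one. This gives the two bounds on $\Omega$. Under Assumption 3(b), we may work under the product law, condition on $(P,Q)$, and apply the covariance inequality.

Now let Assumption 3(a) hold. For nonrandom symmetric $D_1,D_2$, put $\check e_t=\operatorname{vec}(D_1E_tD_2)$ and $\phi=\|D_1\|_F\|D_2\|_F$. Expand in eigenvectors of $D_1$ and $D_2$ and apply the covariance inequality to each entry. This gives, in $L^2$,
$$
\|(\mathbb E_n-\mathbb E)\check e_t\check e_t'\|_F=O(\phi^2T^{-1/2}),\qquad
\|\mathbb E_n\check e_t(1,x_t',\varepsilon_{t+h})\|_F=O(\phi T^{-1/2}). \tag{A.2}
$$
Let $\mathcal P$ project onto the span of $R$ and $I^\circ$, and take $D_1=\mathcal P+p^{-1/2}(I-\mathcal P)$. Then $\|D_1\|_F^2\le k+s+1$ and $\|D_1^{-1}\|\le\sqrt p$. With $\bar R=R/\sqrt p$ and $\bar C=C/\sqrt q$,
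$$
\widehat M_R=\bar RS_R\bar R'+Z_1\bar R'+\bar RZ_1'+(pq)^{-1}\mathbb EE_tE_t'+Z_2, \tag{A.3}
$$
where
$$
Z_1=\frac{\mathbb E_nE_t\bar CF_t'+\varpi\bar E\bar C\bar F'}{\sqrt{pq}},\qquad
Z_2=\frac{(\mathbb E_n-\mathbb E)E_tE_t'+\varpi\bar E\bar E'}{pq},
$$
and $\bar E,\bar F$ are sample means. Apply (A.2) with $D_2=\bar C\bar C'$ to bound $Z_1$, and to each of the $q$ columns of $E_t$ to bound $Z_2$. We obtain
$$
\|D_1Z_1\|=O_p\{(pqT)^{-1/2}\},\qquad \|D_1Z_2D_1\|=O_p(p^{-1}T^{-1/2}). \tag{A.4}
$$
Also $\|\mathbb EE_tE_t'\|\le\kappa^2q$, and $S_R\succeq cI$ w.p.a.1 by Assumption 2. Thus (A.1) gives
$$
\|(I-\bar R\bar R')P_1\|=O_p(p^{-1}+T^{-1/2}),
$$
which proves the claim about $K_R$.

Since $\|\bar R'I^\circ\|\lesssim p^{-1/2}$, we also have $P_1'I^\circ\to_p0$. Hence $P$ equals $(P_1,I^\circ)$ times an $O_p(1)$ matrix, and
$$
\|D_1^{-1}P\|\le1+\sqrt p\,\|(I-\mathcal P)P\|=O_p\big(\sqrt{1+p/T}\big). \tag{A.5}
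$$
Define $D_2$ in the same way from $C$. Then $\phi\lesssim1$ and $e_t=(D_2^{-1}Q\otimes D_1^{-1}P)'\check e_t$, so (A.2) and (A.5) give the two stochastic bounds. Finally, $\ell^2/(pq)=(p^{-1}+T^{-1})(q^{-1}+T^{-1})\to0$. ∎

We next rewrite the criterion. Put $\vartheta=((K_C'b\otimes K_R'a)',g')'$. When $\mu>0$, this ranges over the closed set $\mathcal M=\{((b\otimes a)',g')'\}$. Define
$$
\Lambda'=\left(\binom{K_C'^{-1}}{0}\otimes\binom{K_R'^{-1}}{0},\ \ 0\right),
$$
so that $\Lambda'\vartheta=\bar b\otimes\bar a$ and $\|\Lambda\|=1/\mu$. Let $\mathcal R$ be the permutation of entries that maps $N\otimes N$ to $\operatorname{vec}N(\operatorname{vec}N)'$, followed by symmetrization. Criterion (3) equals
$$
\mathbb E_n\{y_{t+h}-\vartheta'(x_t+\Lambda e_t)\}^2-\vartheta'\Lambda\mathcal R(\widehat W)\Lambda'\vartheta .
$$
Since $\mathcal R(W)=\mathbb E_ne_te_t'$, this is, up to a constant, $(\vartheta-\theta)'\widehat\Sigma(\vartheta-\theta)-2\xi'(\vartheta-\theta)$, where
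$$
\begin{aligned}
\widehat\Sigma&=\mathbb E_n(x_tx_t'+\Lambda e_tx_t'+x_te_t'\Lambda')-\Lambda\mathcal R(\widehat W-W)\Lambda',\\
\xi&=\mathbb E_n(x_t\varepsilon_{t+h}+\Lambda e_t\varepsilon_{t+h}-x_te_t'\Lambda'\theta)+\Lambda\mathcal R(\widehat W-W)\Lambda'\theta .
\end{aligned}\tag{A.6}
$$
Note that $\|\Lambda'\theta\|\le\kappa/\mu$.

**Lemma 3.** *If $\|\widehat\Sigma-\Sigma\|$ and $\|\xi\|$ are below a sufficiently small constant, a minimizer over $\mathcal M$ exists, and every minimizer satisfies*
$$
\|\widehat\theta-\theta-\Pi\xi\|\lesssim\|\xi\|\big(\|\xi\|+\|\widehat\Sigma-\Sigma\|\big).
$$

**Proof.** We have $\widehat\Sigma\succeq I/(2\kappa)$, so the minimum is attained. Comparison with $\vartheta=\theta$ shows that $\Delta=\widehat\theta-\theta$ satisfies $\|\Delta\|\le4\kappa\|\xi\|$.

Because $\|\beta\otimes\alpha\|\ge1/\kappa$, the set $\mathcal M$ is a smooth manifold of bounded curvature in a fixed neighborhood of $\theta$. Its tangent space at $\theta$ is the range of $J$. Its tangent projectors satisfy
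$$
\|\mathcal P_{\widehat\theta}-\mathcal P_\theta\|\lesssim\|\Delta\|,\qquad \|\Delta-\mathcal P_\theta\Delta\|\lesssim\|\Delta\|^2.
$$
The first-order condition $\mathcal P_{\widehat\theta}(\widehat\Sigma\Delta-\xi)=0$ therefore gives
$$
\|\mathcal P_\theta(\Sigma\mathcal P_\theta\Delta-\xi)\|\lesssim\|\xi\|\big(\|\xi\|+\|\widehat\Sigma-\Sigma\|\big).
$$
Multiply by $\Pi$, and use $\Pi\mathcal P_\theta=\Pi$, $\Pi\Sigma\mathcal P_\theta=\mathcal P_\theta$ and $\|\Pi\|\le\kappa$. ∎

### A.2 Proof of Proposition 1

Set $\widehat W=0$ in (A.6). Since $\ell/\mu\to_p0$, Lemma 2 gives
$$
\xi=\mathbb E_nx_t\varepsilon_{t+h}-\Lambda\mathcal R(\Omega)\Lambda'\theta+o_p(n^{-1/2}),\qquad \widehat\Sigma-\Sigma=O_p(n^{-1/2}+\mu^{-2}).
$$
Lemma 3 yields the expansion, with $b_n=-\Pi\Lambda\mathcal R(\Omega)\Lambda'\theta+O_p(\mu^{-4})$.

For the lower bound, let $\theta_1=((\beta\otimes\alpha)',0')'$. This vector lies in the range of $J$, so $\theta_1'\Sigma\Pi=\theta_1'$. Moreover, $\Lambda'\theta_1=\Lambda'\theta$ is a Kronecker product of two vectors, with norm at least $(\kappa\|R\|\|C\|)^{-1}$. Hence, w.p.a.1,
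$$
-\theta_1'\Sigma b_n\ge\kappa^{-1}\|\Lambda'\theta\|^2-O_p(\mu^{-4})\gtrsim\mu^{-2}.
$$
Since $\|\Sigma\theta_1\|\lesssim1$, the claim follows. ∎

### A.3 Proof of Proposition 2

By (A.4) and (A.5), both $P_1'Z_1$ and $P_1'Z_2P_1$ are $o_p(T^{-1/2})$. Thus (A.3) gives
$$
V_R=P_1'\bar RS_R\bar R'P_1+(pq)^{-1}P_1'\mathbb E(E_tE_t')P_1+o_p(T^{-1/2}),
$$
and $V_R^{-1}=O_p(1)$. Because $H_R^{*-1}=P_1'\bar R$,
$$
H_R^{*-1}H_R=I-(pq)^{-1}P_1'\mathbb E(E_tE_t')P_1V_R^{-1}+o_p(T^{-1/2}).
$$
This proves the claim for $H_R$, and the argument for $H_C$ is symmetric.

In the example, $\mathbb EE_tE_t'=qI$ and $V_R\to_p1$. Therefore
$$
H_R/H_R^*=1-\{1+o_p(1)\}/p+o_p(T^{-1/2}),
$$
and likewise for $H_C/H_C^*$ with $q$ in place of $p$. Also $\check\beta\check\alpha/(H_C^*H_R^*)=\widehat\theta_{LS}$. By Proposition 1, this equals $1+\mathbb E_nF_t\varepsilon_{t+h}+O_p\{1/(pq)\}+o_p(T^{-1/2})$. Subtraction gives the expansion, and Lemma 2 gives $|H_C^*H_R^*|\to_p1$. ∎

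### A.4 Proof of Proposition 3

In this proof, constants depend only on $k,r,s,L,\bar\kappa$, and we take $\mu_1\ge1$. Put
$$
\sigma=\sigma_{L+1}(W),\qquad \Delta_j=\|W_j-W\|,\qquad \delta_j=\|A_jG_R\|\|G_C\|+\|G_R\|\|B_jG_C\|.
$$
The quantity $\delta_j$ measures the signal that the estimated projectors fail to remove. Since $K_R$ and $K_C$ consist of rows of $G_R$ and $G_C$, we have $\sigma_k(G_R)\sigma_r(G_C)\ge\mu$.

*Step 1: accuracy of the projectors.* We claim that, for small $\rho$,
$$
\delta_j\le c_1(\rho+\Delta_j/\mu),\qquad \|A_j-A_*\|+\|B_j-B_*\|\le\delta_j/\mu. \tag{A.7}
$$
Let $\omega=\|G_C\|$. Then
$$
\mathcal T(M-W_j)=G_RSG_R'+G_RZ'+ZG_R'+D,
$$
where $S=\mathbb E_nF_tG_C'G_CF_t'$, $Z=\mathbb E_nN_tG_CF_t'$ and $D=\mathcal T(W-W_j)$. These matrices satisfy
$$
S\succeq\omega^2I/\bar\kappa,\qquad \|Z\|\lesssim\omega\rho,\qquad \|D\|\lesssim\Delta_j.
$$
For a unit vector $a$, write $w=\omega\|G_R'a\|$. The quadratic form of $\mathcal T(M-W_j)$ at $a$ is at least
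$$
w^2/\bar\kappa-c\rho w-c\Delta_j\ge-c'(\rho^2+\Delta_j).
$$
On the $s$-dimensional space $\ker G_R'$ it is at most $c\Delta_j$. By the Courant–Fischer theorem, each of the $s$ smallest eigenvalues $\zeta$ satisfies $|\zeta|\lesssim\rho^2+\Delta_j$.

Now let $a$ be a corresponding unit eigenvector. Multiplying the eigenvector equation by $G_R^+$ gives
$$
SG_R'a=-Z'a+G_R^+(\zeta a-ZG_R'a-Da).
$$
Take norms, divide by $\omega$, and use $\omega\sigma_k(G_R)\ge\mu$. This gives
$$
w\lesssim\rho+(\Delta_j+\rho^2+\rho w)/\mu .
$$
For small $\rho$ we conclude that $w\lesssim\rho+\Delta_j/\mu$. The column side is symmetric, which proves the first part of (A.7).

The projectors $A_j$ and $A_*$ have equal rank, so
$$
\|A_j-A_*\|=\|A_j(I-A_*)\|=\|A_jG_RG_R^+\|\le\|A_jG_R\|\|G_C\|/\mu.
$$
Together with its column analogue, this proves the second part.

*Step 2: accuracy of the update.* We claim that there is $\delta_*\in(0,1]$ such that $\delta_j,\rho\le\delta_*$ implies
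$$
\Delta_{j+1}\le c_2(\sigma+\delta_j^2+\rho^2). \tag{A.8}
$$
Write $A=A_j$, $B=B_j$ and $S_t=G_RF_tG_C'$. Then
$$
A^{(2)}(M-W)=\mathbb E_n(AS_t\otimes AS_t+AS_t\otimes AN_t+AN_t\otimes AS_t).
$$
The first term is $O(\delta_j^2)$ and the others are $O(\delta_j\rho)$. The same argument applies on the right, so
$$
\|A^{(2)}(M-W)\|+\|(M-W)B^{(2)}\|\lesssim\delta_j^2+\rho^2. \tag{A.9}
$$
For small $\delta_*$, (A.7) and (A.9) show that both $A^{(2)}WB^{(2)}$ and $A^{(2)}MB^{(2)}$ have $L$th singular value at least $1/(2\bar\kappa)$. All three factors of $\Phi(M;A,B)$ are then bounded, so $\Delta_{j+1}\lesssim1$. This proves (A.8) when $\sigma\ge1/(4\bar\kappa)$.

Otherwise, write $\bar W=[W]_L=UV'$, where $U$ and $V$ have $L$ columns. The matrix $A^{(2)}\bar WB^{(2)}$ has rank $L$, with $L$th singular value at least $1/(4\bar\kappa)$. Hence $A^{(2)}U$ has full column rank and $V'B^{(2)}$ has full row rank. It follows that
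$$
\Phi(\bar W;A,B)=U\,(V'B^{(2)})(V'B^{(2)})^+\,(A^{(2)}U)^+(A^{(2)}U)\,V'=\bar W .
$$
By (A.9), replacing $\bar W$ by $M$ changes the two outer factors of $\Phi$, and the middle matrix before truncation, by $O(\sigma+\delta_j^2+\rho^2)$. Truncation at rank $L$ at most doubles the distance from the rank-$L$ matrix $A^{(2)}\bar WB^{(2)}$. Wedin's inequality gives the same order for the change in the pseudoinverse. Since $\|\bar W-W\|=\sigma$, (A.8) follows.

*Step 3: contraction.* Let $\bar\Delta=\max\{\bar\kappa,c_2(\bar\kappa+2)\}$. Choose $\rho_1\le\delta_*$ small enough for Step 1, and $\mu_1$ large, so that
$$
c_1(\rho_1+\bar\Delta/\mu_1)\le\delta_*,\qquad 2c_2c_1^2\bar\Delta/\mu_1^2\le\tfrac12 .
$$
We have $\Delta_0=\|W\|\le\bar\Delta$. If $\Delta_j\le\bar\Delta$, then (A.7) gives $\delta_j\le\delta_*$, and (A.8) gives $\Delta_{j+1}\le\bar\Delta$. Both inequalities therefore apply for every $j$, and
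$$
\Delta_{j+1}\le c_2\{\sigma+(1+2c_1^2)\rho^2\}+2c_2c_1^2\Delta_j^2/\mu^2\le c(\sigma+\rho^2)+\Delta_j/2 .
$$
Iterating this inequality proves the proposition. ∎

### A.5 Proof of Theorem 1

*Parts (i) and (ii).* First suppose that Assumption 3(a) holds and $\max(p,q)>T$, so that $\widehat W=0$. Then $\mu^{-2}=O_p(1/T)$, and Proposition 1 gives (i) and the expansion in (ii).

In every other case, $\ell\le2$ and $\widehat W$ is the output of Algorithm 1. By Lemma 2,
$$
\rho+\|W-\Omega\|=O_p(n^{-1/2}),\qquad \sigma_{L+1}(W)\le c\eta+O_p(n^{-1/2}).
$$
By Assumptions 2 and 4, the hypotheses of Proposition 3 hold w.p.a.1, with $\bar\kappa$ depending only on $\kappa$ and the fixed integers, provided $\mu_0\ge\mu_1$. Therefore
$$
\|\widehat W-W\|\le c\eta+O_p(n^{-1/2}).
$$
Substitution in (A.6) gives
$$
\|\widehat\Sigma-\Sigma\|\le\frac{c\eta}{\mu^2}+O_p(n^{-1/2}),\qquad
\|\xi-\mathbb E_nx_t\varepsilon_{t+h}\|\le\frac{c\eta}{\mu^2}+O_p\Big(\frac1{\mu\sqrt n}\Big).
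$$
Since $\eta\le\kappa^2$, Lemma 3 applies w.p.a.1 when $\mu_0$ is large enough. It yields
$$
\widehat\theta-\theta=\Pi\xi+O_p\{(n^{-1/2}+\eta/\mu^2)^2\}.
$$
This proves (i) and the expansion in (ii). In both cases, (4) follows from the central limit theorem for $x_t\varepsilon_{t+h}$.

*Part (iii).* Now $\Omega$, $A_*$, $B_*$ and $\Lambda$ are nonrandom, and $\Omega$ has rank $L$. Let $A,B$ be the projectors in the last iteration. Proposition 3 and (A.7) show that the corresponding $\delta_j$, $\|A-A_*\|$ and $\|B-B_*\|$ are $O_p(n^{-1/2})$.

We have $[Z]_L^+=\chi(Z'Z)Z'$, where $\chi(x)=1/x$ near the $L$ leading eigenvalues of $Z'Z$ and $\chi=0$ near the others. This map is analytic where $\sigma_L(Z)>\sigma_{L+1}(Z)$. Its first two derivatives are bounded when $Z$ is bounded and this gap is bounded below. By (A.9),
$$
\widehat W=\Phi(W;A,B)+O_p(1/n).
$$
The identity in Step 2 of Section A.4 gives $\Phi(\Omega;A,B)=\Omega$ for all square matrices $A,B$ near $A_*,B_*$. The derivatives of $\Phi$ in $A$ and $B$ therefore vanish at $(\Omega;A_*,B_*)$. Let $\mathcal D$ be its derivative in the first argument at that point. Taylor's theorem gives
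$$
\widehat W-W=(\mathcal D-\mathrm{id})(W-\Omega)+O_p(1/n).
$$
By (A.6), $\xi=\mathbb E_n\psi_t+O_p(1/n)$, where
$$
\psi_t=x_t\varepsilon_{t+h}+\Lambda e_t\varepsilon_{t+h}-x_te_t'\Lambda'\theta+\Lambda\mathcal R\{(\mathcal D-\mathrm{id})(N_t\otimes N_t-\Omega)\}\Lambda'\theta . \tag{A.10}
$$
This score is centered and has bounded $L^\tau$ norm. The central limit theorem completes the proof. ∎

### A.6 Proof of Theorem 2

The construction moves variance between the factor and the noise, as in the classical non-identification of Gaussian errors-in-variables models (Reiersøl, 1950).

Choose unit vectors $\alpha,\beta$ with $\|R\alpha\|=\sigma_k(R)$ and $\|C\beta\|=\sigma_r(C)$, and put $\delta=\eta_0/\lambda^2\le1$. Let $f_t\sim\mathcal N(0,I)$, $\operatorname{vec}E_t^0\sim\mathcal N(0,\Sigma_0)$ and $\zeta_t,w_t,\varepsilon_{t+h}\sim\mathcal N(0,1)$, all independent. Set $g_t=\alpha'F_t\beta$. If $d\ge1$, let $z_{1t}=g_t+w_t$, and let the other coordinates of $z_t$ be independent standard normals.

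*Model I* has factors $F_t$, response $y_{t+h}=g_t+\varepsilon_{t+h}$, and noise
$$
E_t=E_t^0+\sqrt\delta\,\zeta_tR\alpha\beta'C'.
$$
The added covariance is a single Kronecker product with norm $\delta\lambda^2=\eta_0$.

*Model II* describes the same observations, with factors $F_t^*=F_t+\sqrt\delta\,\zeta_t\alpha\beta'$ and noise $E_t^0$. Writing $g_t^*=\alpha'F_t^*\beta$, we have
$$
\mathbb E(y_{t+h}\mid F_t^*,z_t,E_t^0)=
\begin{cases}g_t^*/(1+\delta),&d=0,\\ (g_t^*+\delta z_{1t})/(1+2\delta),&d\ge1.\end{cases}
$$
This is again a model of the form (2), with an independent Gaussian regression error. Its parameter differs from that of Model I by at least $\delta/3$. When $d\ge1$, so does $\gamma_1$. The data are identical, so any estimator errs by at least $\delta/6$ with probability at least $1/2$ in one of the two models.

*Model III* modifies Model I by adding $T^{-1/2}g_t$ to the response if $d=0$, and $(2T)^{-1/2}z_{1t}$ if $d\ge1$. Its Kullback–Leibler divergence from Model I is at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Le Cam's two-point argument gives an error of at least $(8T)^{-1/2}$ with probability at least $1/4$ in one of these two models.

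Since $\max\{\delta/6,(8T)^{-1/2}\}\ge(\delta+T^{-1/2})/12$, the bound follows. Assumptions 1 and 2 hold by inspection. The added noise lies in the loading spaces, so it does not affect $A_*^{(2)}\Omega B_*^{(2)}$. ∎

### A.7 Proofs of Proposition 4 and Corollary 1

**Proof of Proposition 4.** W.p.a.1, $\mathbb E_mf_tf_t'\succeq I/(2\kappa)$ and
$$
\mathbb E_m\tilde y_{t+h}^2\le\mathbb E_m(\alpha'F_t\beta+\varepsilon_{t+h})^2\lesssim1.
$$
Also, $\mathbb E_m\tilde y_{t+h}f_t=\Sigma_{f\mid z}(\beta\otimes\alpha)+o_p(1)$, where the Schur complement $\Sigma_{f\mid z}$ satisfies $\Sigma_{f\mid z}\succeq I/\kappa$. With the Cauchy–Schwarz inequality, these facts give
$$
\|R\,\mathbb E_m(\tilde y_{t+h}F_t)\,C'\|\gtrsim\lambda,\qquad \|\mathbb E_m\tilde y_{t+h}E_t\|\lesssim\nu .
$$
For large $c_0$, (A.1) with $j=1$ yields $\|(I-\bar C\bar C')\widehat v\|\le1/2$. Hence $\|C'\widehat v\|\ge\sigma_r(C)/2$.

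The columns of $P_1$ are the leading left singular vectors of $m^{-1/2}(X_1\widehat v,\dots,X_m\widehat v)$. The signal part of this matrix has $k$th singular value at least
$$
(2\kappa)^{-1/2}\sigma_k(R)\|C'\widehat v\|\gtrsim\lambda.
$$
Its noise part has norm at most $\nu$, however $\widehat v$ depends on the data. A second use of (A.1) gives $\sigma_k(P_1'\bar R)\ge\sqrt3/2$, and similarly $\sigma_r(Q_1'\bar C)\ge\sqrt3/2$. The first assertions follow, because
$$
K_R=(P_1'\bar R)(R'R)^{1/2},\qquad R^\circ K_R^{-1}=\bar R^\circ(P_1'\bar R)^{-1}.
$$

The first bound on $\nu$ follows from the entrywise covariance inequality, as in (A.2) with $D_1=I_p$ and $D_2=I_q$. For the second, note that $\sqrt m\,\nu$ is the supremum of $\sum_tw_tu'E_tv$ over unit vectors $u,v,w$. This is at most twice the maximum over a product of $1/6$-nets, which has at most $13^{p+q+m}$ points. A sub-Gaussian union bound gives $m\nu^2\lesssim p+q+m$ w.p.a.1. ∎

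**Proof of Corollary 1.** The choice $m=\lceil T\sqrt{\epsilon_T}\rceil$, with $\epsilon_T=\max\{(p+q)/(T\lambda^2),1/T\}$, meets the requirements. For any admissible $m$, Proposition 4 gives $\nu/\lambda\to_p0$, and hence $\mu\ge3\lambda/4$ w.p.a.1. The $\beta$-mixing condition gives Assumption 3(b). Proposition 4 and Lemma 1 give Assumption 4. Since $n/T\to1$, Theorem 1(i) and (ii) complete the proof. ∎
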